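\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,a4wide}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathbf M}
\newcommand{\cc}{\mathfrak c}
\newcommand{\cmax}{\mathfrak c_{\max}}
\newcommand{\cmin}{\mathfrak c_{\min}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{rem}{Remark}
\numberwithin{equation}{section}

\title[Sharp lower bounds on restricted isometry constants]{Asymptotically Sharp Lower Bounds on the Restricted Isometry Constants of Arbitrary Real Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine, up to a factor $1+o(1)$, the smallest restricted isometry constant of order $s$ that a real $(n\times p)$ matrix can have. The result holds when $p/s\to\infty$, the order $s$ exceeds a fixed power of $\log(p/s)$, the number of rows $n$ is at least of order $s\log(p/s)$, and $n/p$ stays away from $1$. In this range no matrix does asymptotically better than a suitably scaled random orthogonal projection. When the optimal constant tends to zero, it is equivalent to $2\sqrt{(1/n-1/p)\,s\log(p/s)}$. For a fixed isometry level and the same range of $(s,p)$, we obtain the exact leading constant in the least number of rows. For instance, the sufficient condition for stable and robust sparse recovery of Dallaporta and De Castro can be met with $(C+o(1))\,s\log(p/s)$ rows, where $C\simeq15.34$, and no smaller constant is possible. The proof builds a sparse vector one coordinate at a time, using measure-valued martingales that are controlled by the isometry property itself.
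\end{abstract}
\maketitle

\section{Introduction}

\subsection{Sparse recovery and Restricted Isometry Constants (RICs)}
Let $\M$ be a real $(n\times p)$ matrix, and let $\Sigma_s$ be the set of vectors of $\R^p$ with at most $s$ nonzero entries. The RICs $\cmin(s,\M)$ and $\cmax(s,\M)$ are the least nonnegative numbers such that
\[
\forall x\in\Sigma_s,\qquad(1-\cmin)\|x\|_2^2\le\|\M x\|_2^2\le(1+\cmax)\|x\|_2^2 .
\]
Their maximum $\cc(s,\M)$ is the constant of the Restricted Isometry Property (RIP) of Cand\`es and Tao \cite{CT}. Small RICs guarantee Stable and Robust Sparse Recovery (SRSR): $\ell_1$-minimization then estimates every $x_0$ from $\M x_0+\mathbf e$, with an error controlled by the noise level and the distance from $x_0$ to $\Sigma_s$. Dallaporta and De Castro \cite{DDC} proved that it suffices to have
\begin{equation}\label{eq:srsr}
\frac{1+\cmax(2s,\M)}{1-\cmin(2s,\M)}<\frac{(4+\sqrt{41})^2}{25},
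\end{equation}
and they derived upper bounds on the RICs of random matrices from deviation inequalities.

A condition such as \eqref{eq:srsr} can be met with $n$ of order $s\log(p/s)$, and this order is necessary. As pointed out in \cite[Section 1.5]{DDC}, the constants in the sufficient and the necessary conditions do not match. Deviation inequalities only improve the sufficient condition. They leave open whether a well-designed matrix could have much smaller RICs than a random one. We show that it cannot, in the range of parameters described below.

\subsection{Main result: the best RIP constant among all matrices}
Throughout the paper we set
\[
L:=\log\frac ps,\qquad u:=2sL\Big(\frac1n-\frac1p\Big),\qquad\psi(\alpha):=\alpha-\log(1+\alpha).
\]
We define $\Psi_{\max}>0$ and $\Psi_{\min}\in(0,1)$ by
\[
\psi(\Psi_{\max})=\psi(-\Psi_{\min})=u .
\]
Both are of order $\sqrt u$ when $u$ is bounded, and equivalent to $\sqrt{2u}$ when $u\to0$. Limits are taken along any sequence of triples $(s,n,p)$ such that
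\begin{equation}\label{eq:regime}
L\to\infty,\qquad s\ge L^{C_0},\qquad\limsup n/p<1,\qquad\limsup u<\infty,
\end{equation}
where $C_0$ is the absolute constant of Theorem~\ref{thm:tool}.

\begin{thm}\label{thm:main}
Under \eqref{eq:regime},
\[
\inf_{\M\in\R^{n\times p}}\cc(s,\M)=(1+o(1))\,\frac{\Psi_{\max}+\Psi_{\min}}{2+\Psi_{\max}-\Psi_{\min}}\,.
\]
With probability tending to one, a multiple of the first $n$ rows of a Haar orthogonal matrix attains this asymptotic value. If moreover $u\to0$, the infimum is
\begin{equation}\label{eq:small}
(2+o(1))\sqrt{\Big(\frac1n-\frac1p\Big)\,s\log\frac ps}\,.
\end{equation}
\end{thm}

The new part is the lower bound. It assumes nothing on the entries, the column norms or the singular values of $\M$.

\begin{rem}
Some lower bound on $s$ is needed. The Paley equiangular tight frames have $p=2n$ and coherence $(p-1)^{-1/2}$, so that $\cc(s,\M)\le(s-1)/\sqrt{p-1}$. This is of smaller order than \eqref{eq:small} when $s=o(L)$. We have not tried to optimize $C_0$.
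\end{rem}

\subsection{Byproduct result: the exact number of rows for RIP conditions}
For $c\in(0,1)$, let $n^\star(s,p,c)$ be the least $n$ such that some real $(n\times p)$ matrix satisfies $\cc(s,\M)\le c$.

\begin{cor}\label{cor:rows}
Fix $c\in(0,1)$ and set $\gamma=(1+c)/(1-c)$. If $L\to\infty$ and $s\ge L^{C_0}$, then
\[
n^\star(s,p,c)=(\mathcal C(c)+o(1))\,s\log\frac ps,\qquad\text{where}\quad\mathcal C(c):=\frac2{\psi\big(\frac{\log\gamma}{\gamma-1}-1\big)}\,.
\]
Furthermore, $\mathcal C(c)\sim4/c^2$ as $c\to0$.
\end{cor}

Up to a rescaling of $\M$, Condition \eqref{eq:srsr} amounts to $\cc(2s,\M)<4/\sqrt{41}$. In the range of the corollary, the least number of rows for which it can hold is therefore equivalent to $2\,\mathcal C(4/\sqrt{41})\,sL\simeq15.34\,sL$. For the condition $\cc(2s,\M)<1/\sqrt2$ of Cai and Zhang \cite{CZ}, the constant is $2\,\mathcal C(1/\sqrt2)\simeq10.73$.

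These are limits of the RIP conditions, and not of $\ell_1$-minimization itself. Gaussian matrices give exact recovery of all sparse vectors with the smaller constant $2e\simeq5.44$, see \cite{DT}. The corollary shows that no choice of matrix brings either condition down to that level.

\subsection{From traces to sparse vectors}
Suppose for this informal discussion that $\M$ has unit columns and that $u$ is small. By the Welch bound \cite{W}, the entries of $H=\M^\top\M-I$ have mean square at least $\sigma^2=1/n-1/p$. Build a unit vector $x$ by adding coordinates with weights $w_1,\dots,w_s$. When $x$ has squared norm $\tau$, the entries of $Hx$ have typical size $\sigma\sqrt\tau$. If their tails were Gaussian, about $s$ of them would reach $\sigma\sqrt{2L\tau}$. Choosing one of these coordinates at each step would give
\[
x^\top Hx\approx2\sigma\sqrt{2L}\sum_mw_m\sqrt{\tau_m},\qquad\tau_m=w_1^2+\dots+w_m^2 .
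\]
Equal weights lose a constant factor, but the profile $\tau_m=\sqrt{m/s}$ gives $2\sigma\sqrt{sL}$, which is \eqref{eq:small}.

The difficulty is that $H$ is deterministic and $x$ is chosen adaptively, so no central limit theorem applies. We draw each coordinate from a measure that has been slightly tilted by every earlier draw. If $\M$ has a moderately good RIP constant, this property alone keeps the relevant moments of the tilted measures close to their initial values. The Gaussian computation then becomes valid in expectation.

Several ingredients are borrowed. Unequal weights are used in sparse regression codes to let a greedy method reach the Shannon limit, for Gaussian designs \cite{JB,VST}. The tilted measures are a discrete form of Eldan's stochastic localization \cite{El}. The initial measure comes from length-squared sampling \cite{FKV}, and our coefficients discretize F\"ollmer's drift \cite{Fo} for a Gaussian target.

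\subsection{Previous works on bounding RICs}
Upper bounds for random matrices go back to \cite{CT}, and the net argument that we use is that of \cite{BDDW}. Finer constants were obtained in \cite{BCT,BT10,BT14,DDC}. For Gaussian matrices, lower bounds of the same order are proved in \cite{LXG}. Precise asymptotics for random matrices with $s$ fixed or small are given in \cite{CJL,DJPY}.

Two lower bounds are classical for arbitrary matrices. The first is $n\ge c_1s\log(ep/s)$ at a fixed isometry level \cite[Chapter 10]{FR}. The second is $n\ge c_2s/\cc(s,\M)^2$, valid when $p/n$ is large and $\cc(s,\M)$ is small \cite[Theorem 6.8]{FR}. Theorem~\ref{thm:main} gives the logarithm and the factor $\cc^{-2}$ together, with the sharp constant. We know of no earlier proof of this combined bound, even up to a constant factor. The analogous question for the Johnson--Lindenstrauss lemma was answered, up to a constant factor, by Larsen and Nelson \cite{LN}. Their argument uses specially constructed point sets, whereas here the set $\Sigma_s$ is imposed.

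\subsection{Outline}
Section~\ref{sec:tool} states a general sampling theorem, the resulting lower bound on each RIC, and the matching upper bound. It ends with a summary of the constants. All proofs are in Appendix~\ref{app}.

\section{From traces to RICs and SRSR bounds}\label{sec:tool}

For a symmetric $(p\times p)$ matrix $D$, we write
\[
\|D\|_{(s)}:=\max\{|x^\top Dx|:\ x\in\Sigma_s,\ \|x\|_2=1\},
\]
so that $\cc(s,\M)=\|\M^\top\M-I\|_{(s)}$.

\subsection{A sampling theorem}
In the next statement, $H$ is the quadratic form of interest and $B$ is an auxiliary matrix that drives the tilts. The number $\beta_{ml}$ is the influence of the $l$-th draw on the $m$-th one.

\begin{thm}\label{thm:tool}
There is an absolute constant $C_0$ such that the following holds for every $\eps\in(0,1)$, provided that $L\ge L_0(\eps)$ and $s\ge L^{C_0}$. Let $H$ and $B$ be symmetric $(p\times p)$ matrices with $\tr H=0$ and $\|B\|_{(s)}\le L^{10}$. Let $w\in\R^s$ be a unit vector, and let $(\beta_{ml})_{1\le l<m\le s}$ satisfy $|\beta_{ml}|\le L$ and
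\begin{equation}\label{eq:budget}
\forall m\le s,\qquad\frac{\tr B^2}{p^2}\sum_{l<m}\beta_{ml}^2\le2(1-\eps)L .
\end{equation}
Set $b_l:=\sum_{m>l}w_m\beta_{ml}$. Then there is a random vector $x\in\Sigma_s$ such that $|\E\|x\|_2^2-1|\le L^{-2}$ and
\[
\bigg|\,\E\,x^\top Hx-\frac{2\tr(HB)}{p^2}\sum_lw_lb_l-\frac{\tr(BHB)}{p^3}\sum_lb_l^2\,\bigg|\le L^{-2}\|H\|_{(s)} .
\]
\end{thm}

Informally, Condition \eqref{eq:budget} says that each draw spends less than the available entropy $\log(p/s)$.

\subsection{Lower bounds on each RIC}
The two RICs can be traded against each other by rescaling $\M$. We therefore normalize the mean squared norm of the columns to one.

\begin{thm}\label{thm:lower}
Assume \eqref{eq:regime}. For any sequence of real $(n\times p)$ matrices with $\tr(\M^\top\M)=p$ and $\cc(s,\M)\le L\sqrt u$,
\[
\cmax(s,\M)\ge(1-o(1))\Psi_{\max}\qquad\text{and}\qquad\cmin(s,\M)\ge(1-o(1))\Psi_{\min}.
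\]
\end{thm}

The hypothesis $\cc(s,\M)\le L\sqrt u$ only excludes matrices whose RIP constant already exceeds both bounds by a diverging factor. This is why it does not appear in Theorem~\ref{thm:main}.

\subsection{Matching upper bounds}
The next result follows from standard deviation inequalities. We prove it in order to check the constants.

\begin{prop}\label{prop:upper}
Assume \eqref{eq:regime}, and let $\M$ be $\sqrt{p/n}$ times the first $n$ rows of a Haar orthogonal matrix. With probability tending to one,
\[
\cmax(s,\M)\le(1+o(1))\Psi_{\max}\qquad\text{and}\qquad\cmin(s,\M)\le(1+o(1))\Psi_{\min}.
\]
If $n/p\to0$, the same holds for matrices with independent $\mathcal N(0,1/n)$ entries.
\end{prop}

\subsection{Bounds on RICs and SRSR}
The proportional growth model of \cite{BCT,DDC} first lets $n\to\infty$ with $n/p\to\delta$ and $s/n\to\rho$. If one then lets $\rho\to0$, the condition $s\ge L^{C_0}$ holds automatically. In the table, the middle column gives the leading term of the RIP constant when $\delta\in(0,1)$ is fixed and $\rho\to0$. The last column gives the leading term of the number of rows for Condition \eqref{eq:srsr} when $p/s\to\infty$, with rounded constants.

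\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l||c|c|}
\hline
&RIP constant&Rows for \eqref{eq:srsr}\\
\hline\hline
Gaussian upper bound of \cite{DDC}&$2\sqrt2\,\sqrt{\rho|\log\rho|}$&$32.51\,s\log(p/s)$\\
\hline
Optimum over all real matrices&$2\sqrt{(1-\delta)\rho|\log\rho|}$&$15.34\,s\log(p/s)$\\
\hline
\end{tabular}
\end{center}

\appendix
\section{Proofs of the main results}\label{app}

We begin with three elementary consequences of a bound on $\|\cdot\|_{(s)}$.

\begin{lem}\label{lem:blocks}
Let $2\le s\le p$, and let $D$ be symmetric with $\|D\|_{(s)}\le d$.
\begin{enumerate}
\item[(a)] For $y\in\Sigma_s$, we have $\|Dy\|_2^2\le18d^2(p/s)\|y\|_2^2$.
\item[(b)] For $y,z\in\R^p$, we have $|y^\top Dz|\le3d\,(\|y\|_2+\|y\|_1/\sqrt s)(\|z\|_2+\|z\|_1/\sqrt s)$.
\item[(c)] In each row of $D$, the squares of the entries with $|D_{ij}|>3d/\sqrt s$ sum to at most $9d^2$.
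\end{enumerate}
\end{lem}

\begin{proof}
A set of at most $s$ indices splits into three sets of size at most $s/2$. A submatrix with at most $s$ rows and $s$ columns is therefore a $3\times3$ array of blocks, each contained in a principal submatrix of size at most $s$. Hence its operator norm is at most $3d$.

For (a), split the rows into $\lceil p/s\rceil$ groups of size at most $s$. For (b), sort the entries of $y$ by decreasing modulus and cut them into blocks of size $s$. The Euclidean norms of these blocks sum to at most $\|y\|_2+\|y\|_1/\sqrt s$, and the same holds for $z$. For (c), the squares of any $s$ entries of a row sum to at most $9d^2$, so fewer than $s$ entries exceed the threshold.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tool}}
By homogeneity, it suffices to assume $\|H\|_{(s)}\le1$ and to bound both errors by $L^{-2}$. Put $\theta:=L^{-C_0}$, so that $1/s\le\theta$. In this proof, $U\lesssim V$ and $U=O_*(V)$ mean that $|U|\le L^CV$ for all large $L$, where $C$ is an absolute constant \emph{that does not depend on $C_0$}. The constant $C_0$ is taken large compared with the finitely many constants $C$ that occur.

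\subsubsection*{Step 1: the initial measure and the kernels}
Let $\Omega:=\{\pm1\}\times\{1,\dots,p\}$ and, with $(e_j)$ the canonical basis,
\[
q_j:=\frac{(B^2)_{jj}+p/(sL^2)}{\tr B^2+p^2/(sL^2)},\qquad\mu(\pm1,j):=\frac{q_j}2,\qquad v(\pm1,j):=\frac{\pm e_j}{\sqrt{pq_j}} .
\]
Then $\mu$ is a probability measure on $\Omega$, and
\begin{equation}\label{eq:iso}
\int v\,d\mu=0,\qquad\int vv^\top d\mu=\frac Ip .
\end{equation}
Lemma~\ref{lem:blocks}(a) gives $(B^2)_{jj}\lesssim p/s$. Hence $pq_j\lesssim1$ and $(pq_j)^{-1}\lesssim1$.

For $D\in\{H,B\}$, define the symmetric kernel $K_D(a,b):=v(a)^\top Dv(b)$ on $\Omega^2$. For $a=(\pm1,j)$,
\[
\int K_B(a,\cdot)^2d\mu=\frac{(B^2)_{jj}}{p^2q_j}\le\frac{\tr B^2}{p^2}+\frac1{sL^2}.
\]
Together with \eqref{eq:budget}, this yields, for all $m$ and $a$,
\begin{equation}\label{eq:clock}
\sum_{l<m}\beta_{ml}^2\int K_B(a,\cdot)^2d\mu\le2(1-\eps)L+1 .
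\end{equation}
Write $K_D=K_D^\flat+K_D^\sharp$, where $K_D^\sharp$ comes from the entries with $|D_{ij}|>3L^{10}/\sqrt s$ and $K_D^\flat$ from the others.

Call a nonnegative measure $\nu$ on $\Omega$ \emph{admissible} if $\nu(\Omega)\le3$ and $\nu(a)\le6\theta/s$ for all $a$. Given two such measures $\nu,\nu'$ and a kernel $K$, let $\|K\|_\op$ be the norm of the integral operator $K:L^2(\nu')\to L^2(\nu)$, and let $\|K\|_\HS:=\|K\|_{L^2(\nu\otimes\nu')}$. For $D\in\{H,B\}$, uniformly over admissible measures,
\begin{equation}\label{eq:norms}
\begin{gathered}
\|K_D\|_\op\lesssim s^{-1},\qquad\|K_D^\flat\|_\infty\lesssim s^{-1/2},\qquad\|K_D^\sharp\|_\HS\lesssim\sqrt{\theta/s},\\
\|K_D\|_\HS\lesssim s^{-1/2},\qquad\|K_D^\flat\|_\op\lesssim\sqrt{\theta/s}.
\end{gathered}
\end{equation}
Indeed, if $\|f\|_{L^2(\nu)}\le1$, then $y=\int fv\,d\nu$ satisfies $\|y\|_1\lesssim1$ and $\|y\|_2\lesssim s^{-1/2}$. So the first bound follows from Lemma~\ref{lem:blocks}(b). The second holds by definition, and the third follows from Lemma~\ref{lem:blocks}(c). The last two follow from the first three and from $1/s\le\theta$.

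We shall also use the following consequence of the Cauchy--Schwarz inequality, valid for any three kernels:
\begin{equation}\label{eq:tri}
\Big|\iiint K_1(a,b)K_2(a,c)K_3(b,c)\,d\nu(a)\,d\nu'(b)\,d\nu''(c)\Big|\le\|K_1\|_\op\|K_2\|_\HS\|K_3\|_\HS .
\end{equation}

\subsubsection*{Step 2: the process}
We define random measures $\nu_k^m$, for $1\le m\le s$ and $0\le k\le s$, starting from $\nu_0^m=\mu$. At step $k\ge1$, set
\[
Z_k:=\nu_{k-1}^k(\Omega),\qquad\pi_k:=\nu_{k-1}^k/Z_k,
\]
and draw $X_k$ with conditional law $\pi_k$ given the past. For $m>k$, say that $a\in\Omega$ is \emph{active} for $m$ at step $k$ if
\[
\nu_{k-1}^m(a)\le\theta/s\qquad\text{and}\qquad\nu_{k-1}^m(\Omega)\in[1/2,2],
\]
and let $J_k^m$ be the set of inactive points. Define
\[
\xi_k^m(a,b):=\beta_{mk}\,\mathbf 1_{\{a\notin J_k^m\}}\Big(K_B^\flat(a,b)-\int K_B^\flat(a,\cdot)\,d\pi_k\Big)\qquad\text{for }m>k,
\]
and $\xi_k^m:=0$ for $m\le k$. The update is
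\[
\nu_k^m(a):=\nu_{k-1}^m(a)\big(1+\xi_k^m(a,X_k)\big).
\]

We have $\|\xi_k^m\|_\infty\lesssim s^{-1/2}$, so these norms tend to zero uniformly if $C_0$ is large. Also $\mu(a)\lesssim e^{-L}/s$, so $\mu(a)\le\theta/s$ for large $L$. By induction, each $\nu_k^m$ is positive, has mass in $[1/3,3]$, and gives each point a mass at most $2\theta/s$. Thus all the $\nu_k^m$ and $\pi_k$ are admissible. An inactive point stays inactive, and its mass no longer changes.

For each $m$ and $a$, the sequence $(\nu_k^m(a))_k$ is a martingale for the filtration $(\mathcal F_k)$ generated by the draws. We write $\nu^m:=\nu_s^m=\nu_{m-1}^m$. Note that $\nu_k^1=\mu$ for all $k$.

\subsubsection*{Step 3: products of the measures}
The next lemma takes the place of a central limit theorem.

\begin{lem}\label{lem:prod}
Let $m_1,m_2,m_3\in\{1,\dots,s\}$, not necessarily distinct, and set $\Pi_k:=\nu_k^{m_1}\otimes\nu_k^{m_2}\otimes\nu_k^{m_3}$. The following bounds hold for all $k\le s$.
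\begin{enumerate}
\item[(i)] If $F$ is a deterministic function on $\Omega^3$, then $|\E\,\Pi_k(F)-\mu^{\otimes3}(F)|\lesssim\sqrt\theta\,\|F\|_\infty$.
\item[(ii)] If $F(a,b,c)=K_H(a,b)K_B(a,c)K_B(b,c)$, then $|\E\,\Pi_k(F)-\mu^{\otimes3}(F)|\lesssim\sqrt\theta\,s^{-2}$.
\end{enumerate}
\end{lem}

\begin{proof}
Expand the three updates in $\E[\Pi_k(F)-\Pi_{k-1}(F)\,|\,\mathcal F_{k-1}]$. The linear terms vanish, which leaves three quadratic terms and one cubic term. A quadratic term has the form $\Pi_{k-1}(F\Gamma)$, where $\Gamma$ depends on two of the variables, for instance
\[
\Gamma(a,b)=\int\xi_k^{m_1}(a,z)\,\xi_k^{m_2}(b,z)\,d\pi_k(z).
\]
As an operator on $L^2(\pi_k)$, a nonzero $\xi_k^m$ is the product of $\beta_{mk}$, multiplication by an indicator, the operator $K_B^\flat$, and the orthogonal projection onto centered functions. By \eqref{eq:norms}, $\|\xi_k^m\|_\op\lesssim\sqrt{\theta/s}$. Therefore
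\[
\|\Gamma\|_\infty\lesssim1/s,\qquad\|\Gamma\|_\HS\le\|\xi_k^{m_1}\|_\op\|\xi_k^{m_2}\|_\HS\lesssim\sqrt\theta/s .
\]

In case (i), each quadratic term is thus $O_*(\sqrt\theta\,\|F\|_\infty/s)$. The cubic term is $O_*(s^{-3/2}\|F\|_\infty)$, which obeys the same bound. Summing over at most $s$ steps proves (i).

In case (ii), integrate first over the variable that does not appear in $\Gamma$. The quadratic term becomes $\iint K\Gamma Q$, where $K$ is one of the three kernels in $F$ and $Q$ is the composition of the two others. By \eqref{eq:norms}, we have $\|Q\|_\HS\lesssim s^{-1}s^{-1/2}$, and the pointwise product $K\Gamma$ satisfies
\[
\|K\Gamma\|_\HS\le\|K^\flat\|_\infty\|\Gamma\|_\HS+\|K^\sharp\|_\HS\|\Gamma\|_\infty\lesssim\sqrt\theta\,s^{-3/2}.
\]
So each quadratic term is $O_*(\sqrt\theta\,s^{-3})$. For the cubic term, fix the value of $X_k$, absorb the three factors $\xi$ into the two copies of $K_B$, and apply \eqref{eq:tri}. This gives $O_*(s^{-3/2}s^{-2})$, which is again $O_*(\sqrt\theta\,s^{-3})$. Summing over the steps proves (ii).
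\end{proof}

Since $\nu_k^1=\mu$, any factor of $\Pi_k$ may be taken equal to $\mu$. With $F=1$, and since $\E Z_m=1$, we obtain
\begin{equation}\label{eq:mass}
\E(Z_m-1)^2\lesssim\sqrt\theta .
\end{equation}

\subsubsection*{Step 4: little mass becomes inactive}
This is the only step that uses \eqref{eq:clock}.

\begin{lem}\label{lem:inactive}
For $k<m$, we have $\E\,\nu_{k-1}^m(J_k^m)\lesssim\theta^{1/4}$.
\end{lem}

\begin{proof}
Inactive points keep their mass, so
\[
\nu_{k-1}^m(J_k^m)\le\nu^m\{a:\nu^m(a)>\theta/s\}+3\cdot\mathbf 1_{\{Z_m\notin[1/2,2]\}}.
\]
The last term has expectation $O_*(\sqrt\theta)$ by \eqref{eq:mass}. To treat the first, put $f:=(K_B^\flat)^2$, so that $f\le K_B^2$ and $\|f\|_\infty\lesssim1/s$. Define
\[
V(a):=\sum_{l<m}\int\xi_l^m(a,\cdot)^2d\pi_l\le\sum_{l<m}\beta_{ml}^2\int f(a,\cdot)\,d\pi_l .
\]
Expanding the square and applying Lemma~\ref{lem:prod}(i) to $F=f(a,b)f(a,c)$ gives
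\[
\E\int\Big(\int f(a,\cdot)\,d(\nu^l-\mu)\Big)^2d\nu^m(a)\lesssim\sqrt\theta\,s^{-2}.
\]
The total variation of $\pi_l-\nu^l$ is $|Z_l-1|$. By \eqref{eq:mass} and Cauchy--Schwarz, it follows that
\[
\E\int\Big|\int f(a,\cdot)\,d(\pi_l-\mu)\Big|\,d\nu^m(a)\lesssim\theta^{1/4}/s .
\]
Set $V_0:=2(1-\eps)L+2$. Summing over $l$, and using \eqref{eq:clock} and Markov's inequality, we get
\begin{equation}\label{eq:V}
\E\,\nu^m\{a:V(a)>V_0\}\lesssim\theta^{1/4}.
\end{equation}

Now fix $a$, and put $W:=\nu^m(a)/\mu(a)$ and $\eta:=\eps/2$. For $|t|$ small in terms of $\eps$,
\[
(1+t)^{1+\eta}\le1+(1+\eta)t+\tfrac12\eta(1+\eps)t^2 .
\]
Applying this to $t=\xi_l^m(a,X_l)$, conditionally on $\mathcal F_{l-1}$ for each $l$, shows that
\[
\E\big[W^{1+\eta}e^{-\eta(1+\eps)V(a)/2}\big]\le1 .
\]
If $\nu^m(a)>\theta/s$, then $W\ge e^{L-O(\log L)}$. Hence, for large $L$,
\[
\E\big[W\,\mathbf 1_{\{\nu^m(a)>\theta/s,\ V(a)\le V_0\}}\big]\le\exp\big(-\eta L+\eta(1-\eps^2)L+O(\log L)\big)\le\theta .
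\]
Integrate this bound against $\mu(da)$ and add \eqref{eq:V}.
\end{proof}

The kernel $\xi_k^m$ differs from $\beta_{mk}K_B$ by the removal of $K_B^\sharp$, by the centering, and by the removal of the inactive rows. By \eqref{eq:norms}, the first two changes have Hilbert--Schmidt norm $O_*(\sqrt{\theta/s})$. For the centering, this is the bound on $\|K_B^\flat\|_\op$ applied to the constant function. The third change has norm $O_*\big(s^{-1/2}\nu_{k-1}^m(J_k^m)^{1/2}\big)$. Thus, for $k<m$,
\begin{equation}\label{eq:xi}
\E\,\|\xi_k^m-\beta_{mk}K_B\|_{L^2(\nu_{k-1}^m\otimes\pi_k)}\lesssim\theta^{1/8}s^{-1/2}.
\end{equation}

\subsubsection*{Step 5: the sparse vector}
Define
\[
x:=\sum_{k=1}^sw_kZ_k\,v(X_k)\in\Sigma_s .
\]
For a deterministic function $g$ on $\Omega$, \eqref{eq:mass} gives
\[
\E\,Z_k^2g(X_k)=\E\,Z_k\nu^k(g)=\mu(g)+O_*(\theta^{1/4}\|g\|_\infty).
\]
We apply this to $g(a)=\|v(a)\|_2^2$ and to $g(a)=K_H(a,a)$. Both are $O_*(1)$, and by \eqref{eq:iso} their means are $1$ and $\tr H/p=0$. So the diagonal terms contribute $1+O_*(\theta^{1/4})$ to $\E\|x\|_2^2$, and $O_*(\theta^{1/4})$ to $\E\,x^\top Hx$.

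For $k<m$, the draws $X_k$ and $X_m$ use the same coordinate with probability at most $12\theta/s$. Since $(\sum_k|w_k|)^2\le s$, we conclude that
\[
\E\|x\|_2^2=1+O_*(\theta^{1/4}).
\]

It remains to compute the off-diagonal terms of $x^\top Hx$. Let $k<m$. Conditioning successively on $\mathcal F_{m-1}$, $\mathcal F_k$ and $\mathcal F_{k-1}$ gives the exact identity
\begin{equation}\label{eq:pair}
\E\,Z_kZ_mK_H(X_m,X_k)=\E\iint K_H(a,b)\big(1+\xi_k^m(a,b)\big)\,d\nu_{k-1}^m(a)\,d\nu_{k-1}^k(b).
\end{equation}

Consider first the part containing $\xi_k^m$. By \eqref{eq:norms} and \eqref{eq:xi}, replacing $\xi_k^m$ by $\beta_{mk}K_B$ costs $O_*(\theta^{1/8}/s)$. Under any product of admissible measures, the integrals of $K_HK_B$ and $K_H^\flat K_B^\flat$ differ by $O_*(\sqrt\theta/s)$. The latter function is uniformly $O_*(1/s)$, and we apply Lemma~\ref{lem:prod}(i) to it. By \eqref{eq:iso}, this part equals
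\[
\beta_{mk}\iint K_HK_B\,d\mu\,d\mu+O_*(\theta^{1/8}/s)=\beta_{mk}\frac{\tr(HB)}{p^2}+O_*(\theta^{1/8}/s).
\]

For the other part of \eqref{eq:pair}, note that $\iint K_H\,d\mu\,d\mu=0$. Summing the conditional increments gives
\[
\E\iint K_H\,d\nu_{k-1}^m\,d\nu_{k-1}^k=\sum_{l<k}\E\iiint K_H(a,b)\,\xi_l^m(a,c)\,\xi_l^k(b,c)\,d\nu_{l-1}^m(a)\,d\nu_{l-1}^k(b)\,d\pi_l(c).
\]
In the $l$-th term, replace $\xi_l^m$ and $\xi_l^k$ by $\beta_{ml}K_B$ and $\beta_{kl}K_B$, and then $\pi_l$ by $\nu_{l-1}^l=Z_l\pi_l$. By \eqref{eq:tri}, \eqref{eq:xi} and \eqref{eq:mass}, this costs $O_*(\theta^{1/8}s^{-2})$. Lemma~\ref{lem:prod}(ii) and \eqref{eq:iso} then show that the $l$-th term is
\[
\beta_{ml}\beta_{kl}\frac{\tr(BHB)}{p^3}+O_*(\theta^{1/8}s^{-2}).
\]

Multiply \eqref{eq:pair} by $2w_kw_m$ and sum over $k<m$. The errors add up to $O_*(\theta^{1/8})$, and we obtain
\[
\E\,x^\top Hx=\frac{2\tr(HB)}{p^2}\sum_lw_lb_l+\frac{\tr(BHB)}{p^3}\sum_l\Big(b_l^2-\sum_{m>l}w_m^2\beta_{ml}^2\Big)+O_*(\theta^{1/8}).
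\]
By \eqref{eq:tri}, $\tr(BHB)/p^3=O_*(s^{-2})$, so the subtracted sum contributes $O_*(1/s)$. All errors are at most $L^{C-C_0/8}$, which is at most $L^{-2}$ if $C_0$ is large enough. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Put $H:=\M^\top\M-I$ and $N:=np/(p-n)$. Then $\tr H=0$, $\|H\|_{(s)}\le L\sqrt u$, $u=2sL/N$ and $n\le N=O(n)$. The spectrum of $H$ consists of $p-n$ copies of $-1$, together with $n$ numbers $\lambda_i\ge-1$ whose sum is $p-n$. The number of rows enters only through the following variant of the Welch bound.

\begin{lem}\label{lem:A}
There is a symmetric matrix $A$ such that
\[
\frac{\tr(HA)}p\to1,\qquad\sqrt u\,\Big(\frac{\tr(AHA)}p-1\Big)\to0,\qquad\tr A^2\le(1+o(1))N,\qquad\|A\|_{(s)}=O\Big(\frac{L^8s}{p\sqrt u}\Big).
\]
\end{lem}

\begin{proof}
\emph{Case $u\ge L^{-10}$.} Here $n/p\le2L^{11}e^{-L}$, so $\kappa:=p/(nL)\to\infty$. Let $A$ be the spectral projection of $H$ associated with $[\kappa,\infty)$. Then $\tr A^2\le n\le N$ and
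\[
\tr(HA)=\tr(AHA)=p-n+O(n\kappa)=(1+o(1))\,p .
\]
Since $0\preceq A\preceq(H+I)/\kappa$, we have $\|A\|_{(s)}\le(1+L\sqrt u)/\kappa=O(L^3s/(pu))$. This gives the last claim because $1/\sqrt u\le L^5$.

\emph{Case $u<L^{-10}$.} Let $\kappa:=p/(nL\sqrt u)\ge1$, and let $T$ be obtained from $H$ by replacing each eigenvalue $\lambda$ by $\min(\lambda,\kappa)$. Then $0\preceq H-T\preceq H^2/\kappa$. By Lemma~\ref{lem:blocks}(a) and $un\le2sL$,
\[
\|H-T\|_{(s)}\le\frac{18L^2up}{s\kappa}\le36L^4\sqrt u .
\]
Hence $\|T\|_{(s)}\le37L^4\sqrt u$ and $\tr(H-T)\le36p/L=o(p-n)$. The $n$ numbers $\min(\lambda_i,\kappa)$ therefore sum to $(1-o(1))(p-n)$. By Cauchy--Schwarz,
\[
\tr(HT)\ge\tr T^2\ge p-n+(1-o(1))\frac{(p-n)^2}n\ge(1-o(1))\frac{p^2}N .
\]
Set $A:=tT$ with $t:=p/\tr(HT)\le(1+o(1))N/p$. Then $\tr(HA)=p$ and $\tr A^2\le tp\le(1+o(1))N$. Also $\|A\|_{(s)}=O(L^5s/(p\sqrt u))$. Finally, $HA\succeq0$ and $A$ has operator norm at most $t\kappa$, so
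\[
|\tr(AHA)|/p\le t\kappa=O\big(1/(L\sqrt u)\big).
\]
This proves the second claim, since $u<L^{-10}$.
\end{proof}

Fix $\eps\in(0,1/3)$, and let $\alpha$ be either of the two solutions of $\psi(\alpha)=(1-3\eps)u$. Then $|\alpha|$ is of order $\sqrt u$, and $1+\alpha$ stays in a compact subset of $(0,\infty)$. For $\tau\in[0,1]$, put
\[
g(\tau):=\int_0^\tau\frac{\alpha^2\,dt}{(1+\alpha t)^2}=\frac{\alpha^2\tau}{1+\alpha\tau},\qquad\varphi(\tau):=\frac{\alpha(1-\tau)}{1+\alpha\tau}.
\]
Since $1+\varphi(\tau)=(1+\alpha)/(1+\alpha\tau)$, direct integration gives
\begin{equation}\label{eq:int}
\int_0^1g=\psi(\alpha),\qquad\int_0^1(2\varphi+\varphi^2)=\alpha .
\end{equation}
By the first identity, we can choose $0=\tau_0<\dots<\tau_s=1$ such that
\[
\forall m\le s,\qquad\int_{\tau_{m-1}}^{\tau_m}(g+\eps u)=(1-2\eps)\frac us .
\]
We apply Theorem~\ref{thm:tool} with
\[
w_m:=\sqrt{\tau_m-\tau_{m-1}},\qquad\beta_{ml}:=\frac{s\,w_mw_l}{1+\alpha\tau_l},\qquad B:=\frac{\alpha p}sA .
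\]

Let us check the hypotheses. We have $w_m^2\le1/(\eps s)$, so $\beta_{ml}=O(1)$. Lemma~\ref{lem:A} gives $\|B\|_{(s)}=O(L^8)$. Comparing a Riemann sum with its integral, we get, for large $s$,
\[
\sum_{l<m}\frac{\alpha^2w_l^2}{(1+\alpha\tau_l)^2}=g(\tau_{m-1})+O(u/s)\le g(\tau_{m-1})+\eps u .
\]
Since $g$ is increasing,
\[
\frac{\tr B^2}{p^2}\sum_{l<m}\beta_{ml}^2\le(\tr A^2)\,w_m^2\big(g(\tau_{m-1})+\eps u\big)\le(1+o(1))(1-2\eps)\frac{Nu}s .
\]
As $Nu/s=2L$, Condition \eqref{eq:budget} holds for large $L$.

With these choices, $b_l=s\,w_l\varphi(\tau_l)/\alpha$. Theorem~\ref{thm:tool} provides a random $x\in\Sigma_s$ with $\E\|x\|_2^2\to1$ and
\[
\E\,x^\top Hx=\sum_lw_l^2\Big[2\varphi(\tau_l)\frac{\tr(HA)}p+\varphi(\tau_l)^2\,\frac{\tr(AHA)}p\Big]+O(\sqrt u/L).
\]
Both $\varphi$ and $\varphi'$ are $O(\sqrt u)$. By Lemma~\ref{lem:A}, replacing the two normalized traces by $1$ costs $o(\sqrt u)$, and so does replacing the sum by an integral. Hence \eqref{eq:int} gives
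\[
\E\,x^\top Hx=(1+o(1))\,\alpha .
\]
On the other hand, $-\cmin\|x\|_2^2\le x^\top Hx\le\cmax\|x\|_2^2$. The positive solution therefore gives $\cmax\ge(1-o(1))\alpha$, and the negative one gives $\cmin\ge(1-o(1))|\alpha|$. Since $\psi$ is convex and $\psi(0)=0$, these solutions have moduli at least $(1-3\eps)\Psi_{\max}$ and $(1-3\eps)\Psi_{\min}$ respectively. Let $\eps\to0$. \qed

\subsection{Proof of Proposition~\ref{prop:upper}}
Fix $\eps\in(0,1/4)$, and let $\alpha_-<0<\alpha_+$ solve $\psi(\alpha_\pm)=(1+\eps)u$. Passing to subsequences, we may assume that $u\to0$ or $n/p\to0$, because $n/p\le2Le^{-L}/u$. In both cases $\alpha'_\pm:=-\alpha_\pm n/(p-n)\to0$.

Let $x$ be a fixed unit vector. By \cite[Lemma 2.2]{DG}, the events $\{\|\M x\|_2^2\ge1+\alpha_+\}$ and $\{\|\M x\|_2^2\le1+\alpha_-\}$ have respective probabilities at most
\[
(1+\alpha_\pm)^{n/2}(1+\alpha'_\pm)^{(p-n)/2}=\exp\Big(-\frac n2\psi(\alpha_\pm)-\frac{p-n}2\psi(\alpha'_\pm)\Big).
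\]
If $n/p\to0$, then $n\sim N$. If $u\to0$, then $(p-n)\psi(\alpha'_\pm)\sim(N-n)\psi(\alpha_\pm)$. In both cases the bound is at most $\exp(-(1+\eps-o(1))sL)$. When $n/p\to0$, the chi-square bound $\exp(-n\psi(\alpha_\pm)/2)$ gives the same estimate for Gaussian matrices.

Take an $\eps$-net of the unit sphere of each coordinate subspace of dimension $s$. These nets have at most $(ep/s)^s(3/\eps)^s=e^{(1+o(1))sL}$ points in total. With probability tending to one, $\|\M x\|_2^2-1\in[\alpha_-,\alpha_+]$ at all of them. Approximating each sparse unit vector within its own subspace gives
\[
\cmax\le\alpha_++2\eps\,\cc,\qquad\cmin\le|\alpha_-|+2\eps\,\cc .
\]
Thus $\cc=O(\sqrt u)$, uniformly in $\eps$. By convexity of $\psi$, we have $\alpha_+\le(1+\eps)\Psi_{\max}$ and $|\alpha_-|\le(1+\eps)\Psi_{\min}$. Let $\eps\to0$. \qed

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:rows}}
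For $\M\ne0$, let $\gamma(\M)\in[1,\infty]$ be the ratio of the maximum to the minimum of $\|\M x\|_2^2$ over unit vectors $x\in\Sigma_s$. This ratio is invariant under rescaling, and
\begin{equation}\label{eq:scale}
\inf_{t\ge0}\cc(s,t\M)=\frac{\gamma(\M)-1}{\gamma(\M)+1}.
\end{equation}
Put $\gamma^\star(u):=(1+\Psi_{\max})/(1-\Psi_{\min})$. Under \eqref{eq:regime}, $1-\Psi_{\min}$ is bounded away from zero and $\gamma^\star(u)-1$ is of order $\sqrt u$.

Rescale $\M$ so that $\tr(\M^\top\M)=p$. The maximum and the minimum above then lie on either side of $1$, so
\[
\gamma(\M)-1=\frac{\cmax+\cmin}{1-\cmin}\ge\cc(s,\M).
\]
If $\cc(s,\M)>L\sqrt u$, this exceeds $\gamma^\star(u)-1$ for large $L$. Otherwise Theorem~\ref{thm:lower} applies. In both cases,
\[
\gamma(\M)-1\ge(1-o(1))(\gamma^\star(u)-1).
\]
Proposition~\ref{prop:upper} gives the matching upper bound for random projections. Together with \eqref{eq:scale}, this proves Theorem~\ref{thm:main}. Formula \eqref{eq:small} follows from $\Psi_{\max}\sim\Psi_{\min}\sim\sqrt{2u}$.

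For the corollary, note that $\gamma^\star$ is a continuous increasing bijection from $(0,\infty)$ onto $(1,\infty)$. If $\gamma^\star(u)=\gamma$, the identity $\psi(\Psi_{\max})=\psi(-\Psi_{\min})$ reads $(\gamma-1)(1-\Psi_{\min})=\log\gamma$. Hence
\[
u=\psi\Big(\frac{\log\gamma}{\gamma-1}-1\Big)=\frac2{\mathcal C(c)} .
\]
For fixed $t>0$, the choice $n=\lfloor tsL\rfloor$ satisfies \eqref{eq:regime} with $u\to2/t$. By Theorem~\ref{thm:main}, the optimal RIP constant is eventually below $c$ if $t>\mathcal C(c)$, and above $c$ if $t<\mathcal C(c)$. It is nonincreasing in $n$, since zero rows may be appended. This proves the formula for $n^\star$. Finally, $\log\gamma/(\gamma-1)=1-c+O(c^2)$ as $c\to0$, which gives $\mathcal C(c)\sim4/c^2$. \qed

\end{document}
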